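# Bandits with covariates: optimal regret when the margin is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit problem with covariates in $[0,1]^d$, where mean rewards are $\beta$-Hölder and satisfy a margin condition with an unknown parameter $\alpha$. Perchet and Rigollet bounded the regret of their ABSE policy for all $\alpha$ at once. Under the same assumptions and with the same prior information, we construct a policy whose bound is never larger in order, and is smaller by a power of the horizon when $1<\alpha\beta\le d$. Instead of refining its partition wherever arms are close, the policy refines it around a few random points. We show that the new exponent cannot be reduced without losing minimax optimality at $\alpha=1/\beta$. In dimension $d\ge2$, adaptation to the margin therefore has a polynomial price, even in the fully sequential game. More generally, we determine the whole trade-off between the margin classes up to constants.

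## 1. Introduction

In a bandit problem with covariates, an operator observes a random covariate, pulls one of $K$ arms and receives a reward whose mean depends on both. Performance after $n$ rounds is measured by the *regret* against an oracle that knows the best arm for each covariate. Without covariates, regret of order $\log n$ is attainable [11]. Covariates were introduced in a parametric model in [19] and in a nonparametric one in [20]. The rates obtained in [17] depend on a smoothness parameter $\beta\in(0,1]$ and on a *margin parameter* $\alpha$, which controls how often the leading arms are close.

The reference result for this model is Theorem 5.1 of Perchet and Rigollet [15]. Their Adaptively Binned Successive Elimination (ABSE) policy does not use $\alpha$. For $n\ge K\log K$ and $\alpha\beta\le d$, its regret is at most of order
$$
K\log K\,\Big(\frac{n}{K\log K}\Big)^{\gamma},\qquad \gamma=\frac{\beta+d-\alpha\beta}{2\beta+d}. \tag{1.1}
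$$
Later work treats covariates on manifolds [16], smoother rewards [8], unknown smoothness [6] and batches [9]. To our knowledge, $\gamma$ has remained the best exponent for a policy that must serve all $\alpha$, and adaptation to $\alpha$ is regarded as free in the fully sequential game; see [9].

The lower bounds behind this view leave a gap. The one in [17] assumes $\alpha\beta<1$. Those in [2, 9] reach $\alpha\beta\le d$, but they use covariate distributions whose support has many separate pieces, whereas in [15] the density is bounded below on the whole cube. On the cube, $\alpha\beta>1$ forces one arm to be optimal everywhere, as was noted for two arms in [17, 6]. An operator who *knows* that $\alpha\beta>1$ can thus discard the covariates and obtain logarithmic regret, at the risk of linear regret if that knowledge is wrong.

This paper determines what can be achieved without such knowledge. It has three components.

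1. **Adaptively Binned Halving (ABH)** is a variant of ABSE that serves as a building block. It attains (1.1) with $K$ in place of $K\log K$.
2. **Probed Adaptively Binned Halving (PABH)** selects a candidate arm and challenges it near a few random points. It calls ABH on all the arms only if this inspection raises an alarm. Its regret bound, Theorem 5.1, is our main result.
3. **Lower bounds** show that the tunings of PABH exhaust the possibilities. When $K\le n^{1-\kappa}$ for a fixed $\kappa>0$, every policy is matched up to constants, for all $\alpha$ simultaneously, by one of these tunings.

With its default tuning, which does not involve $\alpha$, PABH has the following orders of regret.

| Margin | ABSE [15] | PABH |
|---|---|---|
| $\alpha\beta\le1$ | (1.1) | $K(n/K)^{\gamma}$ |
| $1<\alpha\beta\le d$ | (1.1) | $K(n/K)^{\frac{1+\beta}{d+\beta}\gamma}+K\log n$ |
| $\alpha\beta>d$ | $K\log n$ | $K\log n$ |

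The main gain is in the middle row. For $\beta=1$, $\alpha=2$ and $d=10$, the rate $n^{3/4}$ becomes $n^{3/22}$. As $d$ grows with $\alpha$ and $\beta$ fixed, the old exponent tends to $1$ and the new one tends to $0$. No policy that attains the first row can have a smaller exponent in the second.

Several ingredients come from earlier work. The tree of bins with inherited sets of arms is that of [15]. Our halving routine is Median Elimination [5] with another schedule. Guarantees for halving at all accuracies at once appear in [21], and the use of its output as a reference for elimination is due to [10]. In the static problem, the factor $\log K$ was removed in [1]. Inspecting a random sample of options is classical for infinitely many arms [3], and a test that switches from a static to a contextual policy is used for linear models in [4]. Our trade-off lower bound follows the change-of-measure scheme used for favored arms in [12] and for unknown smoothness in [14, 7, 6].

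## 2. Three routines for the static problem

There are no covariates in this section: pulls of arm $i$ give independent rewards in $[0,1]$ with mean $\mu_i$. Fix a nonempty set of arms $A$, an integer $m\ge 1$, a precision $\varepsilon>0$ with $m\varepsilon^2\ge1$, and a number $\Lambda\ge1$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

The first routine, $\mathsf{Halve}(A,m)$, selects a good arm. Set $A_1=A$. While $|A_l|>1$, pull each arm of $A_l$ exactly $ml^5$ times, and let $A_{l+1}$ consist of the $\lceil|A_l|/2\rceil$ arms with the largest averages in this round. The last remaining arm $\ell$ is the *leader*.

**Lemma 2.1.** *Let $N_i$ be the number of pulls of arm $i$ and let $Z=\max_{i\in A}\mu_i-\mu_\ell$. For an absolute constant $C$ and all $z>0$,*
$$
\sum_iN_i^2\le Cm^2|A|,\qquad \sum_iN_i\le Cm|A|,\qquad \mathbb P(Z>z)\le4e^{-mz^2/8}.
$$
*In particular, $\|Z\|_p\le C_p\varepsilon$ for every $p\ge1$.*

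*Proof.* If round $l$ is played, then $|A_l|=\lceil 2^{1-l}|A|\rceil\le2^{2-l}|A|$. An arm whose last round is $l$ has $N_i\le ml^6$. Hence $\sum_iN_i^2\le m^2|A|\sum_l2^{2-l}l^{12}$, and the second bound follows by Cauchy–Schwarz.

Put $z_l=z/(2l^2)$ and $q=e^{-mz^2/8}$. Condition on $A_l$, let $\mu$ be its largest mean, and call an arm bad if its mean is below $\mu-z_l$. If only bad arms are kept, then either a fixed best arm has average at most $\mu-z_l/2$, or at least $|A_l|/2$ bad arms have averages above $\mu-z_l/2$. By the inequalities of Hoeffding and Markov, these events have probabilities at most $q^l$ and $2q^l$. Since $\sum_lz_l<z$, we get $\mathbb P(Z>z)\le\min\{1,3q/(1-q)\}\le4q$. ∎

The second routine, $\mathsf{Filter}(A,j,m,\varepsilon)$, compares all arms with a reference $j\in A$. It pulls each arm of $A$ exactly $m$ times and retains those whose averages satisfy $\bar Y_i\ge\bar Y_j-2\varepsilon$. The reference is always retained.

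**Lemma 2.2.** *An arm $i\in A$ with $\mu_i\ge\mu_j-\varepsilon$ is discarded with probability at most $e^{-m\varepsilon^2}$. Every $i\in A$ satisfies $\|(\mu_j-\mu_i)_+\mathbf 1\{i\text{ is retained}\}\|_p\le C_p\varepsilon$.*

*Proof.* By Hoeffding's inequality, $e_i=\bar Y_i-\bar Y_j-(\mu_i-\mu_j)$ satisfies $\mathbb P(\pm e_i\ge z)\le e^{-mz^2}$. In the first claim, discarding $i$ requires $e_i<-\varepsilon$. In the second, retaining $i$ implies $\mu_j-\mu_i\le2\varepsilon+e_i$. ∎

The third routine, $\mathsf{Duel}(i,j,m,\varepsilon,w)$, is a truncated sequential test in the manner of Wald [18]. Each step pulls $i$ and then $j$. Let $W_s$ be the sum of the first $s$ reward differences, minus $sw$. The duel is *lost*, and stops, as soon as $W_s\le-m\varepsilon$. It is *won* if this has not happened after $2m+\lceil16\Lambda\varepsilon^{-2}\rceil$ steps.

**Lemma 2.3.** *If $\mu_i-\mu_j\ge w+\varepsilon$, the duel is lost with probability at most $e^{-2m\varepsilon^2}$. If $\mu_i-\mu_j\le w-\varepsilon$, it is won with probability at most $e^{-2\Lambda}$, and its expected number of steps is at most $11m$.*

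*Proof.* The increments of $W_s$ lie in an interval of length $2$. In the first case, Hoeffding's lemma shows that $e^{-2\varepsilon W_s}$ is a supermartingale, and the maximal inequality gives the claim. In the second case, $\mathbb P(W_s>-m\varepsilon)\le e^{-s\varepsilon^2/8}$ for $s\ge2m$. This bounds the probability of a win. Summing over $s$ bounds the expected length by $2m+1+8\varepsilon^{-2}\le11m$. ∎

## 3. The problem with covariates

### 3.1. Machines and policies

Let $n\ge K\ge2$, $\mathcal I=\{1,\dots,K\}$ and $\mathcal X=[0,1]^d$, and write $\lambda$ for Lebesgue measure. A *machine* is an i.i.d. sequence $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$ in $\mathcal X\times[0,1]^K$. The law $P_X$ of $X_t$ has a density between $\underline c>0$ and $\bar c$ on $\mathcal X$. We set
$$
f^{(i)}(x)=\mathbb E[Y_t^{(i)}\mid X_t=x],\qquad f^\star=\max_if^{(i)},\qquad g_i=f^\star-f^{(i)}.
$$
At time $t$, a possibly randomized *policy* $\pi$ chooses an arm $\pi_t$ from $X_t$ and its past observations. It sees the reward of that arm only. Its expected regret is
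$$
R_n(\pi)=\mathbb E\sum_{t=1}^ng_{\pi_t}(X_t).
$$

### 3.2. Smoothness, margin and their interaction

Let $\Delta(x)$ be the smallest positive number among $g_1(x),\dots,g_K(x)$, with $\Delta(x)=0$ if there is none.

**Smoothness condition.** For some $\beta\in(0,1]$ and $L>0$, we have $|f^{(i)}(x)-f^{(i)}(x')|\le L\|x-x'\|^\beta$ for all $i,x,x'$, where the norm is Euclidean.

**Margin condition.** For some $\alpha>0$ and $\delta_0\in(0,1)$,
$$
P_X(0<\Delta\le\delta)\le(\delta/\delta_0)^\alpha\qquad\text{for all }\delta>0. \tag{3.1}
$$

In [15] the right-hand side is $C_0\delta^\alpha$, for $\delta$ below some $\delta_0'$. That version implies (3.1) with $\delta_0=\min(\delta_0',C_0^{-1/\alpha})$, so the two differ only in how the constants are named.

Fix $d,\beta,L,\delta_0,\underline c,\bar c$, and let $\mathcal M(\alpha)$ be the class of machines satisfying both conditions. These classes decrease with $\alpha$. We write $\mathcal R_n(\pi,\alpha)$ for the supremum of $R_n(\pi)$ over $\mathcal M(\alpha)$. From now on, $c$ and $C$ are positive constants that depend only on $\alpha$ and on the fixed parameters, and may change from line to line. We use the notation
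$$
h=\Big(\frac Kn\Big)^{1/(2\beta+d)},\qquad\Lambda=\log\frac{en}K,\qquad\theta=\beta+d-\alpha\beta,\qquad\bar\alpha=2+\frac d\beta,\qquad p=2\bar\alpha+4.
$$
Thus $nh^{\beta(1+\alpha)}=Kh^{-\theta}=K(n/K)^\gamma$, and $\theta\ge\beta$ whenever $\alpha\beta\le d$.

Part (a) of the next proposition extends Proposition 2.1 of [17] to $K$ arms. Part (b) is in Proposition 3.1 of [15]. We give a proof because we need uniform constants.

**Proposition 3.1.** *Consider a machine in $\mathcal M(\alpha)$.*

*(a) If $\alpha\beta>1$, each arm is either optimal, meaning $g_i\equiv0$, or suboptimal, meaning $g_i>0$ almost everywhere. A suboptimal arm has $\int g_i\,dP_X\ge\delta_0/2$.*

*(b) If $\alpha\beta>d$, each suboptimal arm has $g_i\ge c$ everywhere. Hence (3.1) holds with exponent $\bar\alpha$ and another constant $\delta_0$.*

*Proof.* (a) Suppose that the closed set $F=\{g_i=0\}$ is nonempty, and let $\varphi_u=\min\{1,\operatorname{dist}(\cdot,F)/u\}$. The gradient of $\varphi_u$ has norm at most $1/u$ and vanishes almost everywhere outside $\{0<\operatorname{dist}(\cdot,F)<u\}$. On that set, $0<\Delta\le g_i\le2Lu^\beta$. The $L^1$ Poincaré inequality on the cube therefore gives
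$$
\int\Big|\varphi_u-\int\varphi_u\,d\lambda\Big|\,d\lambda\le C\int\|\nabla\varphi_u\|\,d\lambda\le Cu^{\alpha\beta-1}.
$$
Letting $u\to0$ shows that the indicator of $F$ is almost everywhere constant. So either $\lambda(F)=0$ or $F=\mathcal X$. For a suboptimal arm and $\delta\le\delta_0$, we have $P_X(g_i\le\delta)\le(\delta/\delta_0)^\alpha\le\delta/\delta_0$. Integrating over $\delta$ gives the bound on its mean gap.

(b) Let $u\in(0,1]$ satisfy $u^\beta\ge\min g_i$. Then $g_i\le(1+2L)u^\beta$ within distance $u$ of a minimizer, so that $cu^d\le Cu^{\alpha\beta}$. Every such $u$ is therefore bounded below, and so is $\min g_i$. ∎

### 3.3. Running a routine on a bin

Let $\mathcal B_k$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-k}$, called *bins of depth $k$*. Each has $2^d$ children in $\mathcal B_{k+1}$. Let $B_k(x)$ be the bin of depth $k$ that contains $x$, and put
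$$
\mu_i^B=\mathbb E[f^{(i)}(X)\mid X\in B],\qquad\varepsilon_k=2Ld^{\beta/2}2^{-k\beta}.
$$
For $x\in B\in\mathcal B_k$, smoothness gives
$$
\big|(\mu^B_i-\mu^B_{i'})-(f^{(i)}(x)-f^{(i')}(x))\big|\le\varepsilon_k. \tag{3.2}
$$

A routine is *run on $B$* by making its next pull whenever the covariate falls in $B$. It then faces a static problem with means $\mu_i^B$.

For the analysis, we attach to each bin, routine and arm an independent *stack* of i.i.d. copies of $(X,Y^{(i)})$ conditioned on $X\in B$. Each pull uses the next entry of its stack. This does not change the law of the game. It also defines the outcome of each routine on each bin, even one that the policy never reaches. We let the game continue after time $n$ when this is convenient for an upper bound.

Suppose that a pull of arm $i$ at $x$ is charged $u_i(x)\ge0$, and that a routine on $B$ pulls arm $i$ a total of $N_{B,i}$ times. By Wald's identity, its expected charge is
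$$
\frac1{P_X(B)}\int_B\mathbb E\Big[\sum_iN_{B,i}\,u_i(x)\Big]dP_X(x). \tag{3.3}
$$
Assume that the routine is $\mathsf{Halve}$ or $\mathsf{Filter}$ with parameter $m$, and that it is run on every $B\in\mathcal B_k$ with arms taken from a random set $A_B$. Put $U_i(x)=u_i(x)\mathbf 1\{i\in A_{B_k(x)}\}$. Since $\sum_iN_{B,i}^2\le CKm^2$, Cauchy–Schwarz bounds the expectation in (3.3) by $CKm\max_i\|U_i(x)\|_2$. The total expected charge at depth $k$ is thus at most
$$
CKm\,2^{kd}\int\max_i\|U_i(x)\|_2\,dP_X(x). \tag{3.4}
$$

## 4. Adaptively Binned Halving

Our first policy refines its partition as ABSE does, but in each bin it compares the arms with a single leader. Let $k_0$ be the largest integer with $2^{-k_0}\ge h$, and let $m_k=\lceil p(1+k_0-k)\varepsilon_k^{-2}\rceil$.

> **Policy 1: Adaptively Binned Halving (ABH).**
>
> *Input:* a nonempty set of arms $S\subseteq\mathcal I$ and the parameters $n,K,\beta,L$.
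>
> Start with the single live bin $\mathcal X$ and $A_{\mathcal X}=S$. Each live bin $B$, of depth $k$, proceeds as follows on the covariates that it receives.
>
> 1. Compute $\ell_B=\mathsf{Halve}(A_B,m_k)$.
> 2. If $k<k_0$, run $\mathsf{Filter}(A_B,\ell_B,m_k,\varepsilon_k)$. Then replace $B$ by its children, each of which inherits the retained arms.
> 3. If $k=k_0$, pull $\ell_B$ on $B$ from then on.

We shall apply ABH to a subset of the arms, and a subset need not satisfy the margin condition. We therefore allow an exceptional mass $v\ge0$:
$$
P_X(0<\Delta\le\delta)\le(\delta/\delta_0)^\alpha+v\qquad\text{for all }\delta>0. \tag{4.1}
$$

**Theorem 4.1.** *Run ABH on all the arms of a machine that has at most $K$ arms and satisfies the smoothness condition and (4.1). If $\alpha\beta\le d$, its expected regret at time $n$ is at most $Cnh^\beta(h^{\alpha\beta}+v)$. If $\alpha\beta>d$ and $v=0$, it is at most $CK\Lambda$.*

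The proof follows one covariate down the tree and bounds moments of its gaps. No union bound over the arms is needed.

*Proof.* When $\alpha\beta>d$, Proposition 3.1(b) allows us to take $\alpha=\bar\alpha$.

*First part: Gaps along a branch.* Fix $x$. Let $A_k$, $\ell_k$ and $Z_k$ be the set of arms, the leader and the halving error in $B_k(x)$. Let $b_k$ minimize $g_i(x)$ over $A_k$, and put $D_k=g_{b_k}(x)$, so that $D_0=0$. By (3.2),
$$
g_{\ell_k}(x)\le D_k+Z_k+\varepsilon_k.
$$
Let $E_k$ be the event that the filter in $B_k(x)$ discards $b_k$. The leader is retained, so $D_{k+1}\le D_k+(Z_k+\varepsilon_k)\mathbf 1_{E_k}$. By (3.2) and Lemma 2.2, the probability of $E_k$ given $A_k$ and $\ell_k$ is at most $e^{-p(k_0-k)}$. Lemma 2.1 then yields
$$
\|D_k\|_p\le C\sum_{l<k}\varepsilon_le^{-(k_0-l)}\le C\varepsilon_{k_0}.
$$
With $B=B_k(x)$, every arm satisfies $g_i(x)\le g_{\ell_k}(x)+\varepsilon_k+(\mu^B_{\ell_k}-\mu^B_i)_+$. Using Lemma 2.2 again for the arms of $A_{k+1}$, we obtain, for all $k\le k_0$ and all $i$,
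$$
\|g_{\ell_k}(x)\|_p\le C\varepsilon_k,\qquad\|g_i(x)\mathbf 1\{i\in A_k\}\|_p\le C\varepsilon_k. \tag{4.2}
$$
At $k=0$ the second bound holds because $g_i\le1$.

*Second part: Summing over depths.* By (3.4), (4.2) and Lemma A.1 in the Appendix, the routines at depth $k$ have expected regret at most $CKm_k2^{kd}\varepsilon_k(\varepsilon_k^\alpha+v)$. The pulls of step 3 contribute at most $n\int\mathbb E\,g_{\ell_{k_0}}(x)\,dP_X(x)$, to which the same lemma applies. The regret is therefore at most
$$
CK\sum_{k=0}^{k_0}(1+k_0-k)\big(2^{k\theta}+2^{k(\beta+d)}v\big)+Cnh^\beta(h^{\alpha\beta}+v).
$$
If $\alpha\beta\le d$, the sum is of the order of its last term, which gives the first claim. If $\alpha=\bar\alpha$ and $v=0$, then $\theta=-\beta$, and the display is at most $CK(1+k_0)\le CK\Lambda$. ∎

Like ABSE, this policy settles every small bin separately. When a single arm is optimal everywhere, much of that effort can be avoided.

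## 5. Probed Adaptively Binned Halving

Fix a *tolerance* $\eta\in[h^{1+\beta},1]$. Its default value is $h^{1+\beta}$. Let $k_1$ and $k_2$ be the largest integers such that
$$
2^{-k_1(\beta+d)}\ge\eta,\qquad2^{-k_2\beta}\ge\Lambda^2h^\beta,
$$
and put
$$
M=2^{k_1d},\qquad H=2^{(k_2-k_1)\beta},\qquad m_k'=\big\lceil16d(1+|k-k_1|)\varepsilon_k^{-2}\big\rceil.
$$

The policy rests on the following observation. If a candidate arm is beaten only on a set of volume $v$, smoothness limits its loss per round to order $v^{1+\beta/d}$. Sets of volume below $1/M$ thus cost $O(\eta)$ and may be ignored. Larger sets are likely to contain one of $M$ random points, so it suffices to refine the partition around these points.

A reliable comparison takes a logarithmic factor more time, and this forces the refinement to stop at depth $k_2$, slightly before $k_0$. To cover the remaining scales, the last stage counts near ties, which are rare when $\alpha\beta>1$. A preliminary screening keeps exactly tied optimal arms out of this count.

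> **Policy 2: Probed Adaptively Binned Halving (PABH).**
>
> *Input:* the parameters $n,K,\beta,L$ and the tolerance $\eta$. If $d=1$ or $k_2\le k_1$, run ABH on $\mathcal I$. Otherwise perform the following phases until time $n$.
>
> **Screening.** Ignore the covariates. In each round $s=1,\dots,\tau:=\lceil n\eta/K\rceil$, pull every remaining arm once. Then remove those whose running average is more than $2\sqrt{2\log(n)/s}$ below the largest remaining one. Let $S$ be the final set of arms and let $j=\min S$.
>
> **Probing.** Independently draw one uniform point, called a *probe*, in each bin of $\mathcal B_{k_1}$. A bin of any depth is *probed* if it contains a probe. Set $A_{\mathcal X}=\mathcal I$. In stage $k=0,\dots,k_2$, every probed bin $B\in\mathcal B_k$ does the following.
>
> - If $k<k_2$: compute $\ell_B=\mathsf{Halve}(A_B,m_k')$, run $\mathsf{Duel}(\ell_B,j,m_k',\varepsilon_k,\varepsilon_k)$, and pass the output of $\mathsf{Filter}(A_B,j,m_k',\varepsilon_k)$ to the children of $B$.
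> - If $k=k_2$ and $A_B\setminus S\ne\varnothing$: compute $\ell_B=\mathsf{Halve}(A_B\setminus S,m_k')$ and run $\mathsf{Duel}(\ell_B,j,m_k',\varepsilon_k,-3\varepsilon_k)$.
>
> Pull $j$ whenever no routine is waiting for the current covariate. A stage ends when all its routines have ended. At that moment, raise an *alarm* and leave this phase if $k<k_2$ and at least one duel of the stage was won, or if $k=k_2$ and at least $H$ were won.
>
> **Final phase.** Start ABH afresh, on $\mathcal I$ if an alarm was raised and on $S$ otherwise.

We denote this policy by $\pi^\eta$. It uses none of $\alpha$, $\delta_0$, $\underline c$ and $\bar c$.

**Theorem 5.1.** *Let $n\ge K\ge2$ and $\eta\in[h^{1+\beta},1]$. For every $\alpha>0$ there is a constant $C$, not depending on $n$, $K$ or $\eta$, such that the following bounds hold.*

*(i) If $\alpha\beta\le d$, then*
$$
\mathcal R_n(\pi^\eta,\alpha)\le Cn\Big(\frac Kn\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}}+Cn\eta.
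$$

*(ii) If $1<\alpha\beta\le d$, then*
$$
\mathcal R_n(\pi^\eta,\alpha)\le CK\eta^{-\frac{\beta+d-\alpha\beta}{\beta+d}}+CK\log n.
$$

*(iii) If $\alpha\beta>d$, then $\mathcal R_n(\pi^\eta,\alpha)\le CK\log n$.*

For $\eta=h^{1+\beta}$, the term $n\eta$ is absorbed by the first term of (i) whenever $\alpha\beta\le1$, and the first term of (ii) is $CK(n/K)^{\gamma(1+\beta)/(d+\beta)}$. This gives the table in the Introduction. For $n\ge K\log K$, the term $K\log n$ is at most a constant times (1.1). Theorem 5.1 of [15] is thus matched or improved for every value of the parameters.

*Proof of Theorem 5.1.* For $d=1$, case (ii) is empty and Theorem 4.1 gives the rest. Assume $d\ge2$. Since the regret is at most $n$ and each claimed bound is at least of order $K$, we may assume that $n/K$ exceeds any given constant.

Writing $\asymp$ for equality up to constants, the definitions give
$$
M^{-1-\beta/d}\asymp\frac{\varepsilon_{k_1}}M=\frac{H\varepsilon_{k_2}}M\asymp\eta,\qquad\varepsilon_{k_2}\asymp\Lambda^2h^\beta. \tag{5.1}
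$$
Since $\eta\ge h^{1+\beta}$, they also give $H\ge c\Lambda^{-2}h^{-\beta(d-1)/(\beta+d)}$. For $n/K$ large, it follows that
$$
H\ge\Lambda,\qquad c\Lambda\le k_2-k_1\le k_2\le C\Lambda. \tag{5.2}
$$
In particular, $k_2>k_1$ and the policy uses its three phases.

In the first three parts we condition on the screening, so that $S$ and $j$ are fixed. The stacks define $A_B$ and the outcome of the duel for every bin, probed or not, independently of the probes. Call a bin *winning* if its duel is won. Let $\mathcal Q_k$ be the event that the probed bins of depth $k$ do not meet the alarm condition of stage $k$.

*First part: What the probes can miss.* Let $f_S^\star=\max_{i\in S}f^{(i)}$ and define
$$
V_k=\{g_j\ge4\varepsilon_k\}\quad(k<k_2),\qquad V_{k_2}=\{f^\star>f_S^\star\},\qquad v_k=\lambda(V_k).
$$
Let $J_k$ be the number of probes that lie in winning bins of depth $k$. We claim that, if $v_k>0$,
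$$
\mathbb P(J_k<Mv_k/4)\le C(Mv_k)^{-2}. \tag{5.3}
$$

Fix $k$, write $V=V_k$ and $v=v_k$, and let $i^\star(x)$ be the smallest index of an optimal arm at $x$. For a bin $B$ of depth $l\le k$, let $\zeta_B$ be the volume of the set of $x\in V\cap B$ such that $i^\star(x)\in A_B$ and

- the filter in $B$ discards $i^\star(x)$, if $l<k$;
- $B$ is not winning, if $l=k$.

The winning bins of depth $k$ then have total volume at least $v-\sum_B\zeta_B$.

Condition on the stacks of depth less than $l$. The variables $\zeta_B$, $B\in\mathcal B_l$, are then independent. We check that their means are at most $\rho_l\,\lambda(V\cap B)$, where
$$
\rho_l=5e^{-2d(1+|l-k_1|)}.
$$
For $l<k$, this follows from Lemma 2.2 and Fubini's theorem, since $\mu^B_{i^\star(x)}\ge\mu_j^B-\varepsilon_l$ by (3.2).

For $l=k$, we may assume that some $x\in V\cap B$ has $i^\star(x)\in A_B$. That arm takes part in the halving, because $i^\star(x)\notin S$ when $k=k_2$. By (3.2), $\mu^B_{i^\star(x)}-\mu^B_j$ is at least $3\varepsilon_k$ if $k<k_2$, and at least $-\varepsilon_k$ if $k=k_2$. In both cases it exceeds the threshold $w$ of the duel by at least $2\varepsilon_k$. By Lemmas 2.1 and 2.3, $B$ fails to win with probability at most $4e^{-m_k'\varepsilon_k^2/8}+e^{-2m_k'\varepsilon_k^2}\le\rho_k$.

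Let $\Sigma_l$ be $\sum_{B\in\mathcal B_l}\zeta_B$ minus its conditional mean. Each $\zeta_B$ lies in $[0,b]$ with $b=\min(v,2^{-ld})$, so the conditional variances add up to some $\sigma^2\le\rho_lbv$. Expanding the fourth power gives
$$
\mathbb E\Sigma_l^4\le\mathbb E[b^2\sigma^2+3\sigma^4]\le4\rho_l2^{-2ld}v^2.
$$
Hence $\|\Sigma_l\|_4\le C(2/e)^{d|l-k_1|/2}\sqrt{v/M}$, and so $\|\sum_l\Sigma_l\|_4\le C\sqrt{v/M}$. As $d\ge 2$, we have $\sum_l\rho_l<1/4$. Markov's inequality now yields
$$
\mathbb P\Big(\sum_B\zeta_B>v/2\Big)\le\mathbb P\Big(\sum_l\Sigma_l>v/4\Big)\le C(Mv)^{-2}.
$$
Outside this event, and given the stacks, $J_k$ is a sum of independent Bernoulli variables with mean at least $Mv/2$. By Chernoff's bound, it is below $Mv/4$ with probability at most $e^{-Mv/16}$. This proves (5.3).

We draw two consequences. For $k<k_2$, let $G_k=\int g_j\mathbf 1\{g_j>8\varepsilon_k\}\,dP_X$. If $G_k>0$, then $y=\max g_j$ exceeds $8\varepsilon_k$, and $g_j\ge y/2$ within distance $(y/(4L))^{1/\beta}$ of a maximizer. Thus $v_k\ge cy^{d/\beta}$ and $G_k\le\bar c\,yv_k\le Cv_k^{1+\beta/d}$. On $\mathcal Q_k$ we have $J_k=0$. Since $1+\beta/d\le2$, (5.3) and (5.1) give
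$$
G_k\,\mathbb P(\mathcal Q_k)\le Cv_k^{1+\beta/d}\min\{1,(Mv_k)^{-2}\}\le C\eta. \tag{5.4}
$$
At depth $k_2$ the probes lie in distinct bins, so $\mathcal Q_{k_2}=\{J_{k_2}<H\}$. Either $v_{k_2}<4H/M$, or (5.3) gives $v_{k_2}\mathbb P(\mathcal Q_{k_2})\le C/M$. In both cases, (5.1) shows that
$$
\varepsilon_{k_2}v_{k_2}\,\mathbb P(\mathcal Q_{k_2})\le C\eta. \tag{5.5}
$$

*Second part: Cost of the routines.* Assume $\alpha\le\bar\alpha$. We split the regret of a pull in the probing phase by
$$
g_i\le2g_j+u_i,\qquad u_i:=g_i\mathbf 1\{g_i>2g_j\}. \tag{5.6}
$$
Note that $u_j=0$ and $u_i\le2(g_i-g_j)_+$. Put $U_i(x)=u_i(x)\mathbf 1\{i\in A_{B_k(x)}\}$. For $k\ge1$, every arm of $A_{B_k(x)}$ was retained by the filter against $j$ in $B_{k-1}(x)$. Hence (3.2) and Lemma 2.2 give $\|U_i(x)\|_p\le C\varepsilon_k$. This bound is trivial for $k=0$.

Let $s_k\ge m_k'$ be a deterministic bound on the expected length of any duel at depth $k$, given its participants. For a duel, the expectation in (3.3) is at most $s_k\sum_i\mathbb EU_i(x)$. So (3.4), with $s_k$ in place of $m$, covers all three routines.

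A bin of depth $k$ is probed with probability $2^{-d(k-k_1)_+}$, independently of the stacks. By Lemma A.1, the expected sum of the charges $u_i$ over the probing phase is therefore at most
$$
CK\sum_{k=0}^{k_2}2^{d\min(k,k_1)}s_k\,\varepsilon_k^{1+\alpha}. \tag{5.7}
$$
By (5.2), the choice $s_k=C\Lambda\varepsilon_k^{-2}$ is always valid.

*Third part: Proof of (i).* The screening lasts at most $K\tau\le2n\eta$ rounds, because $n\eta\ge nh^{2\beta+d}=K$. Its regret is at most its length.

In stage $k$, each probed bin needs at most $CK\Lambda\varepsilon_k^{-2}$ visits. By the coupon collector bound, the expected time to visit every bin of depth $k$ once is at most $\underline c^{-1}2^{kd}(1+\log 2^{kd})\le C\Lambda2^{kd}$. Given the past, the stage therefore has expected length at most
$$
T_k=CK\Lambda^22^{k(2\beta+d)}.
$$
The definition of $k_2$ gives $\Lambda^2\sum_{k\le k_2}2^{kz}\le Ch^{-z}$ for any $z\ge\beta$. With $z=2\beta+d$ and $z=\theta$, this reads
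$$
\sum_{k\le k_2}T_k\le Cn,\qquad\sum_{k\le k_2}T_k\varepsilon_k^{1+\alpha}\le CKh^{-\theta}. \tag{5.8}
$$
In particular, (5.7) is at most $CKh^{-\theta}$.

Let $G=\int g_j\,dP_X$. By Wald's identity, the term $2g_j$ of (5.6) contributes $2G$ times the expected length of the probing phase. Stage $k\ge1$ is entered only on $\mathcal Q_{k-1}$, and the margin condition gives $G\le G_{k-1}+C\varepsilon_k^{1+\alpha}$. By (5.4),
$$
G\,\mathbb P(\text{stage }k\text{ is entered})\le C(\eta+\varepsilon_k^{1+\alpha}).
$$
This also holds for $k=0$, since $G\le1$. Multiplying by $T_k$ and using (5.8), we find that the probing phase has regret at most $C(n\eta+Kh^{-\theta})$.

After an alarm, the final phase has regret at most $CKh^{-\theta}$ by Theorem 4.1. Suppose now that no alarm is raised. Outside $V_{k_2}$, the gaps of the machine restricted to $S$ are gaps of the full machine. The restricted machine thus satisfies (4.1) with $v=\bar c\,v_{k_2}$. Moreover, $f^\star-f_S^\star\le g_j\mathbf 1_{V_{k_2}}$. By Theorem 4.1, the conditional regret of the final phase is at most
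$$
n\int(f^\star-f_S^\star)\,dP_X+Cnh^\beta(h^{\alpha\beta}+v_{k_2})\le nG_{k_2-1}+Cn\varepsilon_{k_2}v_{k_2}+CKh^{-\theta}.
$$
This case arises only on $\mathcal Q_{k_2-1}\cap\mathcal Q_{k_2}$. By (5.4) and (5.5), it contributes at most $C(n\eta+Kh^{-\theta})$. This proves (i).

*Fourth part: Proof of (ii) and (iii).* Let $\alpha\beta>1$. In case (iii), we take $\alpha=\bar\alpha$ by Proposition 3.1(b). Put $\tau_0=\lfloor128\,\delta_0^{-2}\log n\rfloor+1$.

If $\tau<\tau_0$, then $n\eta\le CK\log n$. The machine belongs to $\mathcal M(1/\beta)$, so (i) bounds its regret by $Cn\eta$, and we are done.

Assume $\tau\ge\tau_0$. By Hoeffding's inequality, with probability at least $1-4n^{-3}$, every average of $s\le\tau$ screening rewards is within $\sqrt{2\log(n)/s}$ of its mean. The complementary event contributes at most $1$ to the regret. On the good event no optimal arm is removed, and by Proposition 3.1(a) every suboptimal arm is removed by round $\tau_0$. The screening then costs at most $K\tau_0\le CK\log n$. We may therefore condition on $S$ being exactly the set of optimal arms. In particular, $g_j\equiv0$.

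Every duel at depth $k<k_2$ now falls under the second case of Lemma 2.3, so its expected length is at most $11m_k'$. At depth $k_2$, (5.2) gives $m'_{k_2}\ge c\Lambda\varepsilon_{k_2}^{-2}$, so every duel has length at most $Cm'_{k_2}$. We can thus take $s_k=Cm_k'$ in (5.7). The regret of the probing phase is at most
$$
CK\sum_{k=0}^{k_1}(1+k_1-k)2^{k\theta}+CK2^{k_1\theta}\sum_{l\ge1}(1+l)2^{-l\beta(\alpha-1)}.
$$
The last series converges because $\alpha>1/\beta\ge1$. In case (ii), $\theta\ge\beta$ and the display is at most $CK2^{k_1\theta}\le CK\eta^{-\theta/(\beta+d)}$. In case (iii), $\theta=-\beta$ and it is at most $CK(1+k_1)\le CK\log n$.

Without an alarm, the final phase pulls only optimal arms. It remains to show that an alarm has probability at most $CK/n$.

Call a probe $\xi$ *close* if $g_i(\xi)\le5\varepsilon_{k_2}$ for some $i\notin S$. In a bin of depth $k_2$ whose probe is not close, (3.2) gives $\mu_i^B-\mu_j^B\le-4\varepsilon_{k_2}$ for all $i\notin S$. The second case of Lemma 2.3 applies to the duel in such a bin, as it does to all duels of smaller depth. There are at most $2\cdot2^{k_2d}\le2n/K$ bins in all. The probability that any of these duels is won is thus at most $2(n/K)e^{-2\Lambda}\le K/n$.

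If none of them is won, an alarm requires at least $H$ close probes. The number of close probes is a sum of independent Bernoulli variables. Since suboptimal arms have positive gaps almost everywhere, (3.1) shows that its mean $\nu$ is at most $CM\varepsilon_{k_2}^\alpha$. By (5.1),
$$
\frac\nu H\le C\frac{\varepsilon_{k_2}^{1+\alpha}}\eta\le C\Lambda^{2+2\alpha}h^{\alpha\beta-1}.
$$
Because $\alpha\beta>1$, this is at most $e^{-2}$ for $n/K$ large. By Chernoff's bound and (5.2), the probability of at least $H$ close probes is at most $(e\nu/H)^H\le e^{-\Lambda}\le K/n$. The final phase therefore has regret at most $2K$. ∎

## 6. Lower bounds and the price of adaptation

The results of this section require the classes to contain our examples. Put $a=\min(L/2,2^{-d-4})$ and assume that
$$
\delta_0\le\frac a{2\cdot6^d}. \tag{6.1}
$$
In the notation of [15], this asks that $C_0$ be large enough.

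**Theorem 6.1.** *Assume (6.1), and let $n\ge K\ge2$. Every policy $\pi$ satisfies the following bounds.*

*(a) For every $\alpha>0$, $\mathcal R_n(\pi,\alpha)\ge cK\log(en/K)$.*

*(b) If $\alpha\beta\le1$, then $\mathcal R_n(\pi,\alpha)\ge cK(n/K)^\gamma$.*

*(c) Let $1<\alpha\beta\le d$ and $\eta\ge h^{1+\beta}$. If $\mathcal R_n(\pi,1/\beta)\le n\eta$, then*
$$
\mathcal R_n(\pi,\alpha)\ge cK\eta^{-\frac{\beta+d-\alpha\beta}{\beta+d}}.
$$

Parts (a) and (b) adapt the arguments of [11] and [17] so as to track $K$. Part (c) is the counterpart of Theorem 5.1(ii). Its proof arranges the nearly tied bins in a Cantor set, so that the margin condition holds at every scale.

*Proof.* All our machines have uniform covariates and Bernoulli rewards with means in $[1/4,3/4]$. We use three standard facts about the laws $\mathbb P_0,\mathbb P_1$ of the game under two such machines; see [13, Chapters 14 and 15].

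- The divergence $\mathrm{KL}(\mathbb P_0,\mathbb P_1)$ is the $\mathbb P_0$-expected sum of the divergences of the individual pulls. A pull with means $y,y'$ contributes at most $6(y-y')^2$.
- The total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- Every event $E$ satisfies $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}}$.

Let $N_i(F)$ be the number of pulls of arm $i$ with covariate in $F$, and let $N_i=N_i(\mathcal X)$.

*First part: Proof of (a).* Put $R=\mathcal R_n(\pi,\alpha)$. Under $\mathbb P_0$, give arm $1$ the constant mean $1/2$ and the other arms $1/4$. Some $i\ge2$ has $\mathbb E_0N_i\le8R/K$. Under $\mathbb P_1$, raise its mean to $3/4$. Both machines are in $\mathcal M(\alpha)$, and $\mathrm{KL}=\frac12\log(3)\,\mathbb E_0N_i\le8R/K$. The third fact, with $E=\{N_1\le n/2\}$, gives $16R/n\ge\frac12e^{-8R/K}$. With $y=R/K$, we obtain $n/K\le32ye^{8y}\le e^{40y}-1$, which proves (a).

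*Second part: Proof of (b).* Distances are now taken in the supremum norm. For a bin $B$ of side $r$, let $\phi_B(x)=\operatorname{dist}(x,\mathbb R^d\setminus B)^\beta$, and let $B^\circ$ be the concentric cube of side $r/2$. The function $\phi_B$ is $\beta$-Hölder with constant $1$, and $\phi_B\ge r^\beta/4$ on $B^\circ$.

Suppose that, under $\mathbb P_1$, arm $i$ beats all others by at least $ar^\beta/4$ on $B^\circ$. The probability of pulling $i$ at time $t$, given the past and $X_t\in B^\circ$, is the same $[0,1]$-valued function of the past under both machines. Its two expectations differ by at most $\mathrm{TV}$. Hence the regret on $B$ under $\mathbb P_1$ is at least
$$
\frac{ar^\beta}4\Big[n(r/2)^d(1-\mathrm{TV})-\mathbb E_0N_i(B^\circ)\Big]. \tag{6.2}
$$

Take $r=2^{-k_0}\in[h,2h)$ and choose $\lfloor r^{\alpha\beta-d}\rfloor$ bins of side $r$. Give them independent uniform labels $\sigma_B\in\mathcal I$, and set
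$$
f^{(i)}=\tfrac12+a\sum_{B:\sigma_B=i}\phi_B.
$$
The sum equals the maximum of its terms, so the smoothness condition holds. With $u=(\delta/a)^{1/\beta}$, the assumption $\alpha\beta\le1$ gives
$$
\lambda(0<\Delta\le\delta)\le r^{\alpha\beta}\min(1,2du/r)\le(2du)^{\alpha\beta}\le(\delta/\delta_0)^\alpha.
$$

Fix one chosen bin $B$ and the labels of the others. Let $\mathbb P_0$ have no bump on $B$, and compare it with the machines $\sigma_B=i$. Averaged over $i$, the divergence is at most $6a^2nr^{2\beta+d}/K\le1/8$, so the average of $\mathrm{TV}$ is at most $1/4$. The average of $\mathbb E_0N_i(B^\circ)$ is $n(r/2)^d/K\le n(r/2)^d/2$. By (6.2), the average regret on $B$ is at least $cnr^{\beta+d}$. Summing over the chosen bins gives $cnr^{\beta(1+\alpha)}$, which proves (b).

*Third part: Proof of (c).* If $\eta\ge a2^{-d-3}$, the claim follows from (a). Otherwise, let $r=2^{-k}$ be the smallest power of $2$ such that
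$$
a2^{-d-3}r^{\beta+d}>\eta. \tag{6.3}
$$
Then $h\le r\le1$ and $r\le C\eta^{1/(\beta+d)}$.

Put $s=1-\alpha\beta/d\in[0,1)$. Starting from $\mathcal X$, we select bins recursively. For each selected bin of depth $l$, select all its children if $\lfloor(l+1)s\rfloor>\lfloor ls\rfloor$, and one child otherwise. The number of selected bins of depth $l$ is $2^{d\lfloor ls\rfloor}$, which lies between $2^{l(d-\alpha\beta)-d}$ and $2^{l(d-\alpha\beta)}$.

Let $\mathcal C$ be the family selected at depth $k$, and let $\psi(x)=\max\{r,\operatorname{dist}(x,\bigcup\mathcal C)\}$. Then
$$
\lambda(\psi\le u)\le6^du^{\alpha\beta}\qquad\text{for all }u>0. \tag{6.4}
$$
Indeed, this is trivial for $u<r$ and for $u>1$. Otherwise choose $l\le k$ with $u\le2^{-l}<2u$, and cover $\{\psi\le u\}$ by the threefold dilations of the selected bins of depth $l$.

Define $\mathbb P_0$ by $f^{(1)}=1/2$ and $f^{(i)}=1/2-a\psi^\beta$ for $i\ge2$. By (6.4), (6.1) and $\alpha\ge1$, this machine is in $\mathcal M(\alpha)$.

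For $i\ge2$ and $B\in\mathcal C$, define $\mathbb P_1$ by changing the mean of arm $i$ alone to
$$
\tfrac12+a\phi_B-a\min\{\psi,\operatorname{dist}(\cdot,B)\}^\beta.
$$
This function is $\beta$-Hölder with constant $2a\le L$. The new machine has $\Delta\ge a\min\{\psi,\operatorname{dist}(\cdot,\partial B)\}^\beta$ almost everywhere. Using (6.4) and $\alpha\beta>1$, we get
$$
\lambda(0<\Delta\le\delta)\le(6^d+4d)(\delta/a)^{1/\beta}\le(\delta/\delta_0)^{1/\beta},
$$
so this machine is in $\mathcal M(1/\beta)$. The two machines differ only on $B^+=\{\operatorname{dist}(\cdot,B)<r\}$, and by at most $2ar^\beta$. Hence $\mathrm{KL}\le r^{2\beta}\,\mathbb E_0N_i(B^+)$.

Suppose that $\mathbb E_0N_i(B^+)\le2^{-d-3}r^{-2\beta}$. Then $\mathrm{TV}\le1/4$. Since $nr^{2\beta+d}\ge K$, we also have $\mathbb E_0N_i(B^\circ)\le n(r/2)^d/8$. By (6.2) and (6.3), the regret under $\mathbb P_1$ exceeds $n\eta$, contrary to the assumption on $\pi$.

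Therefore $\mathbb E_0N_i(B^+)>2^{-d-3}r^{-2\beta}$ for all $i\ge2$ and all $B\in\mathcal C$. Under $\mathbb P_0$, each of these pulls costs at least $ar^\beta$, and each point lies in at most $3^d$ of the sets $B^+$. The regret under $\mathbb P_0$ is thus at least
$$
c(K-1)|\mathcal C|\,r^{-\beta}\ge cKr^{-\theta}\ge cK\eta^{-\theta/(\beta+d)}. \qquad ∎
$$

Theorems 5.1 and 6.1 together describe all attainable orders of worst-case regret.

**Corollary 6.1.** *Assume (6.1) and $2\le K\le n^{1-\kappa}$ for some fixed $\kappa>0$. The following statements hold with constants that may also depend on $\kappa$.*

*(a) For every policy $\pi$, there is one $\eta\in[h^{1+\beta},1]$ such that $\mathcal R_n(\pi^\eta,\alpha)\le C\,\mathcal R_n(\pi,\alpha)$ for all $\alpha>0$.*

*(b) The minimax regret over $\mathcal M(\alpha)$ has order $K(n/K)^\gamma$ if $\alpha\beta\le1$, and order $K\log n$ if $\alpha\beta>1$.*

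*(c) Let $1<\alpha\beta\le d$. Among the policies that are minimax over $\mathcal M(1/\beta)$ up to a fixed, sufficiently large factor, the smallest worst-case regret over $\mathcal M(\alpha)$ has order*
$$
K\Big(\frac nK\Big)^{\frac{1+\beta}{d+\beta}\cdot\frac{\beta+d-\alpha\beta}{2\beta+d}}.
$$

*Proof.* The condition on $K$ gives $\log n\le\Lambda/\kappa$. For (a), take $\eta=\max\{h^{1+\beta},\mathcal R_n(\pi,1/\beta)/n\}$. Since the classes are nested, Theorem 6.1(b) gives $n\eta\le C\mathcal R_n(\pi,\alpha)$ for all $\alpha\le1/\beta$. Now use case (i), (ii) or (iii) of Theorem 5.1 according as $\alpha\beta\le1$, $1<\alpha\beta\le d$ or $\alpha\beta>d$. Each remaining term is matched by a part of Theorem 6.1.

For (b), combine Theorem 6.1(a,b) with the policy $\pi^\eta$, where $\eta=h^{1+\beta}$ if $\alpha\beta\le1$ and $\eta=1$ otherwise. For (c), use the default tolerance for the upper bound, and Theorem 6.1(c) with $\eta$ a constant multiple of $h^{1+\beta}$ for the lower bound. ∎

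The condition on $K$ serves only to compare the additive term $K\log n$ of Theorem 5.1 with the lower bound $K\log(en/K)$. For $d\ge2$, we do not know whether that term can be reduced to $K\log(en/K)$ when $K=n^{1-o(1)}$.

## Appendix: A moment lemma

The following lemma turns moment bounds on the gaps into regret bounds.

**Lemma A.1.** *Assume (4.1) with $\alpha\le\bar\alpha$. Let $U_i(x)$ be finitely many jointly measurable random functions. Suppose that, for some $\varepsilon>0$ and all $i$ and $x$, the variable $U_i(x)$ takes values in $\{0,g_1(x),\dots,g_K(x)\}$ and $\|U_i(x)\|_p\le\varepsilon$. Then*
$$
\int\max_i\|U_i(x)\|_2\,dP_X(x)\le C\varepsilon(\varepsilon^\alpha+v).
$$

*Proof.* If $\Delta(x)=0$, then $U_i(x)=0$. Otherwise, every positive value of $U_i(x)$ is at least $\Delta(x)$, so $\mathbb EU_i(x)^2\le\min\{\varepsilon^2,\varepsilon^p\Delta(x)^{2-p}\}$. Since $p/2-1=\bar\alpha+1$, we have $\|U_i(x)\|_2\le\varepsilon\,\omega(x)$ with
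$$
\omega=\mathbf 1\{\Delta>0\}\min\{1,(\varepsilon/\Delta)^{\bar\alpha+1}\}.
$$
Finally, by (4.1) and $\alpha<\bar\alpha+1$,
$$
\int\omega\,dP_X\le\int_0^1P_X\big(0<\Delta\le\varepsilon y^{-1/(\bar\alpha+1)}\big)\,dy\le C\varepsilon^\alpha+v. \qquad ∎
$$

## References

[1] Audibert, J.-Y. and Bubeck, S. (2010). Regret bounds and minimax policies under partial monitoring. *J. Mach. Learn. Res.* **11**.

[2] Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**.

[3] Berry, D. A., Chen, R. W., Zame, A., Heath, D. C. and Shepp, L. A. (1997). Bandit problems with infinitely many arms. *Ann. Statist.* **25**.

[4] Chatterji, N. S., Muthukumar, V. and Bartlett, P. L. (2020). OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. *AISTATS*. arXiv:1905.10040.

[5] Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7**.

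[6] Gur, Y., Momeni, A. and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Oper. Res.* **70**. arXiv:1910.09714.

[7] Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

[8] Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. *Oper. Res.* **70**. arXiv:1909.02553.

[9] Jiang, R. and Ma, C. (2025). The adaptivity barrier in batched nonparametric bandits: Sharp characterization of the price of unknown margin. arXiv:2511.03708.

[10] Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.

[11] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6**.

[12] Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

[13] Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge Univ. Press.

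[14] Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.

[15] Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* **41** 693–721. arXiv:1110.6084.

[16] Reeve, H. W. J., Mellor, J. and Brown, G. (2018). The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*. arXiv:1803.00316.

[17] Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*. arXiv:1003.1630.

[18] Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* **16**.

[19] Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* **74**.

[20] Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.* **30**.

[21] Zhao, Y., Stephens, C., Szepesvári, C. and Jun, K.-S. (2023). Revisiting simple regret: Fast rates for returning a good arm. *ICML*.
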